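# How Large Must a Private Summary Be? Lipschitz Workloads in Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A private summary of a stream is most useful when it serves queries that were unknown while the stream was read. Holland, Camtepe, Thapa and Xue build such a summary, the generator PrivHP, in small memory. They bound its Wasserstein error, which is its error on all Lipschitz queries at once. We determine how far this bound can be improved for a workload of $2^q$ Lipschitz queries that is unknown to the curator but does not depend on the release.

Fix $d\ge2$ and $\varepsilon\le1$. Consider streams of $n$ points in $[0,1]^d$, at most $t\le n$ of which lie outside the $k$ most frequent locations, where $2\le k\le\varepsilon n$. Put $T=t+k/\varepsilon$. For $1\le q\le M\le\varepsilon T$, every $\varepsilon$-differentially private summary of $M$ bits has worst-case error
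$$\Omega\left(\frac Tn\left[M^{-1/d}\sqrt{\frac qM}+\Big(\frac{q}{\varepsilon TM}\Big)^{1/d}\right]\right).$$
Once $M\ge k\,\mathrm{polylog}\,n$, a one-pass linear sketch with public random hash functions matches this up to polylogarithmic factors. The PrivHP bound is therefore optimal up to logarithms at $q=M$, and can be improved polynomially for small $q$.

The second term is a memory cost caused by privacy. Its proof also gives an unconditional exponential gap between the sizes of private and non-private summaries for one statistical query. Finally, if the release must be a probability measure, then on unrestricted streams and under $(\varepsilon,n^{-2})$-privacy the second term becomes $(\varepsilon n)^{-1/d}$, again tightly up to logarithms.

## 1. Introduction

A curator who sees a large stream once must decide what to keep before knowing what will be asked. If the stream is sensitive, whatever is published must also be differentially private. Holland et al. [1] address both requirements with PrivHP, a one-pass synthetic data generator that uses $M=O(k\log^2n)$ words. For $n$ points in $[0,1]^d$ with $d\ge2$, they state an expected 1-Wasserstein error of
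$$O\left(\frac{M^{1-1/d}}{\varepsilon n}+\frac{t}{M^{1/d}\,n}\right),\tag{1}$$
where $t$ counts the points outside the $k$ heaviest cells. They give no lower bound for this trade-off.

The Wasserstein error covers every Lipschitz query, including one designed after inspecting the release. Query flexibility asks for less. An analyst may bring many queries that the curator never saw, none of which depends on the release. We find the optimal error, up to logarithms, for every number of such queries. Bound (1) is one end of this trade-off. Away from that end, privacy and memory interact: the error can be polynomially larger than either constraint forces alone.

### 1.1 Problem and Solution

Let $\Omega$ be a metric space and $\mathcal X=(X_1,\dots,X_n)\in\Omega^n$ a stream of known length. Write $\mu_{\mathcal X}(f)=\frac1n\sum_if(X_i)$.

A *summary of size $M$* consists of a public random string $R$, a randomized encoder that produces $Z\in\{0,1\}^M$, and a decoder. The string $R$ is independent of the data and is not charged to the size. The summary is private if the pair $(R,Z)$ is. Given $(R,Z)$ and a finite workload $\mathcal F$ of 1-Lipschitz functions, the decoder returns answers $\hat a_f$. Its error is
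$$\mathrm{err}_q(\mathcal X)=\sup_{|\mathcal F|\le2^q}\ \mathbb E\max_{f\in\mathcal F}|\hat a_f-\mu_{\mathcal X}(f)|.$$
A summary is a *generator* if $(R,Z)$ determines a probability measure $\nu$ and $\hat a_f=\nu(f)$. In that case $\mathrm{err}_q(\mathcal X)\le\mathbb E\,W_1(\mu_{\mathcal X},\nu)$ for every $q$.

Our lower bound rests on one observation. Suppose each record reveals one random coordinate of its own hidden string of $g$ bits. A non-private summary conveys a hidden bit by copying a record, at a cost of $\log_2(2g)$ bits. We show that a private summary must spend $\Omega(g)$ bits for each bit of hidden information it conveys.

Our upper bound sketches each level of a fixed hierarchy, as PrivHP does. Instead of pruning the light cells, it estimates their contribution from nested random samples of cells. These errors have random signs, so they largely cancel on any fixed query.

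### 1.2 Main Result

Equip $[0,1]^d$ with the $\ell_\infty$ metric. Let $\mathrm{tail}_k(\mathcal X)$ be the number of elements left after deleting all copies of the $k$ most frequent points. Throughout, $n\ge100$ and $0<\varepsilon\le1$. The constant $c>0$ is absolute, while $C$ and the constants in $O(\cdot)$ may depend on $d$.

**Theorem 1.** *Fix $d\ge2$. Let $2\le k\le\varepsilon n$, $0\le t\le n$ and $M,q\ge1$ be integers. Put*
$$T=t+k/\varepsilon,\qquad N=\varepsilon T,\qquad B=\min\{M,N\},\qquad\bar q=\min\{q,B\},$$
$$\Phi=\frac Tn\left[B^{-1/d}\sqrt{\frac{\bar q}{B}}+\Big(\frac{\bar q}{NB}\Big)^{1/d}\right].$$

*(a) Every $(\varepsilon,\delta)$-differentially private summary of size $M$, with $\delta\le1/(100n)$, has $\mathrm{err}_q(\mathcal X)\ge c\,\Phi$ on some stream with $\mathrm{tail}_k(\mathcal X)\le t$.*

*(b) If $M\ge Ck\log^4n$, there is an $\varepsilon$-differentially private summary with $\mathrm{err}_q(\mathcal X)=O(\Phi\log^9n)$ on all such streams. Given public fully random hash functions, it is computed in one pass with $M$ bits of memory and $O(\log^3n)$ update time. The same release serves every $q$.*

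For $q\ge B$, part (a) gives every generator a Wasserstein error of at least $c(t+k/\varepsilon)M^{-1/d}/n$. When $M=k\,\mathrm{polylog}\,n$, this matches both terms of (1) up to logarithms. Holland et al. measure the tail on grid cells. Merging points into cells can only decrease the tail, so the lower bound also holds under their definition.

The summary in (b) is not a generator, and in general no generator can match it.

**Theorem 2.** *Fix $d\ge2$, and let $C\log^3n\le M\le\varepsilon n$ and $1\le q\le M$. Over unrestricted streams, the optimal worst-case $\mathrm{err}_q$ of an $(\varepsilon,n^{-2})$-differentially private generator of size $M$ is*
$$M^{-1/d}\sqrt{q/M}+(\varepsilon n)^{-1/d},$$
*up to factors polylogarithmic in $n$. The upper bound is attained in one pass with $M$ bits of memory.*

For example, take $\varepsilon=1$, $t=n$ and polynomially many queries, and ignore logarithms. Bound (1) reaches error $n^{-1/d}$ at $M=n$, whereas our generator reaches it at $M=n^{2/(d+2)}$. A general private summary can go on to error $n^{-2/d}$, but needs $n$ bits to do so. Without privacy, $n^{4/(d+2)}$ bits suffice for that error. On an unstructured domain the gap becomes exponential.

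**Corollary 1.** *Suppose a $(1,1/(100n))$-differentially private summary of $n$ records from $[U]$ answers each single query $f:[U]\to[0,1]$ with expected error below $1/16$. Then its size exceeds $(U-1)/(400n)$.*

At $n=\lceil50\sqrt U\rceil$, a noisy histogram meets this accuracy, and every private summary that does so has $\Omega(\sqrt U)$ bits. Without privacy, 100 sampled records, or $O(\log U)$ bits, suffice.

The lower bounds concern a release that is itself private. They do not restrict a curator who keeps a secret state and answers queries interactively. In the upper bounds, the memory bound applies to the curator. The decoder runs in polynomial time for fixed $d$.

### 1.3 Organization of the Paper

Sections 2 and 3 give related work and preliminaries. Section 4 describes our summary, and Section 5 states lower bounds for general metric spaces. Section 6 develops the information inequality behind them. Sections 7 to 9 contain the main proofs. The appendices treat a sketching lemma and the generator.

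## 2. Related Work

| Method | Error on $2^q$ queries | Memory |
|---|---|---|
| PMM [2] | $(\varepsilon n)^{-1/d}$ | $\varepsilon n$ |
| PrivHP [1] | $M^{-1/d}$ | $M$ |
| Private generator (Theorem 2, tight) | $M^{-1/d}\sqrt{q/M}+(\varepsilon n)^{-1/d}$ | $M$ |
| Private summary (Theorem 1, tight) | $M^{-1/d}\sqrt{q/M}+(q/(\varepsilon nM))^{1/d}$ | $M$ |
| Non-private sampling | $M^{-1/d}\sqrt{q/M}$ | $M$ |

*Table 1. Unrestricted streams, with $d\ge2$ and $q\le M\le\varepsilon n$. Logarithms are omitted. The third row uses $\delta=n^{-2}$.*

### 2.1 Private Synthetic Data

Without a memory bound, the optimal Wasserstein error for $d\ge2$ is $(\varepsilon n)^{-1/d}$ [2, 3]. Better bounds are known for sparse or low-dimensional inputs [4, 5, 6]. These results concern all Lipschitz queries simultaneously. Our single-query lower bound for generators is a geometric analogue of the private sampling lower bound of Raskhodnikova et al. [7].

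### 2.2 The Memory Cost of Privacy

Dinur et al. [8] separate private from non-private space under cryptographic assumptions. Epasto et al. [9] give an unconditional separation for user-level privacy under continual release. Both allow a secret internal state, so their models differ from ours. Corollary 1 is unconditional and concerns record-level privacy and one statistical query, but it requires the summary itself to be private.

Limits on non-interactive release go back to Dwork et al. [10]. McGregor et al. [11] prove an error bound of about $\sqrt U$ for two-party inner products, which parallels our case $M\ge N$. Neither bound depends on the size of the release. To our knowledge, the term involving the product $NB$ is new.

Strong data processing inequalities are standard in local privacy [12]. Feldman et al. [13] apply one between a parameter and the whole sample, with a contraction coefficient that holds for all algorithms. We use the standard tensorization argument for such inequalities. In our setting, privacy makes the coefficient exponentially smaller.

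### 2.3 Sampling and Sketching

The rate $M^{-1/2-1/d}$ is Bakhvalov's rate for randomized integration [14]. The last row of Table 1 follows by storing $M$ grid counts and using $M$ samples to estimate the remainder. Our lower bound for that term is a variant of the one-way Gap-Hamming bound [15].

Our summary combines Count-Min and CountSketch [16, 17], their private versions [18, 19], and recursive subsampling [20, 21]. Cormode et al. [22] earlier obtained small private summaries by sampling a noisy histogram. Our generator borrows suffix counts from Alon et al. [23] and depth-dependent thresholds from PrivTree [24].

## 3. Preliminaries

### 3.1 Privacy

A mechanism is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(\mathcal X)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal X')\in E]+\delta$ for all events $E$ and all streams that differ in one position. We use three standard facts.

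- Privacy is preserved by post-processing.
- For streams that differ in $s\le1/\varepsilon$ positions, the guarantee holds with parameters $(1,es\delta)$.
- Discrete Laplace noise of scale $b$ has $\Pr[\zeta=z]\propto e^{-|z|/b}$ on $\mathbb Z$. It makes an integer vector of $\ell_1$-sensitivity $\varepsilon b$ private with $\delta=0$. It satisfies $\mathbb E\zeta^2\le2b^2$ and $\Pr[|\zeta|>z]\le2e^{-z/b}$.

### 3.2 Utility

Let $\mathcal G\subseteq[-1,1]^K$ have at most $2^q$ elements, with $q\ge1$, and let the $\sigma_i$ be independent uniform signs. Hoeffding's lemma and the subgaussian maximal inequality give
$$\mathbb E\max_{g\in\mathcal G}\Big|\sum_i\sigma_ig_iy_i\Big|\le2\sqrt q\,\|y\|_2.\tag{2}$$
The same bound holds for any $2^q$ sums of independent centered terms whose $i$-th terms are bounded by $|y_i|$.

Put $L=\lceil\log_2n\rceil$. Level $l$ of the hierarchy on $[0,1]^d$ consists of $K_l=2^{dl}$ dyadic cubes $Q$, with centers $z_Q$. Let $x$ be the histogram of the stream at level $L$, and let $\Pi_l$ aggregate it to level $l$. For a cube $Q$ at level $l\ge1$, set $\nabla_lf(Q)=f(z_Q)-f(z_{\mathrm{parent}(Q)})$. If $f$ is 1-Lipschitz, then $\|\nabla_lf\|_\infty\le2^{-l}$, and telescoping gives
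$$\Big|\mu_{\mathcal X}(f)-f(z_\Omega)-\frac1n\sum_{l=1}^L\langle\nabla_lf,\Pi_lx\rangle\Big|\le\frac1n.\tag{3}$$

### 3.3 Sketching

Fix a width $w$. A *Count-Min sketch* of a vector $v$ has $\kappa=(d+3)L$ independent rows. Each row hashes the coordinates into $16w$ buckets and stores the bucket sums. A *signed row* uses a hash $h$ into $w$ buckets and random signs $\sigma_i$, and stores $\sum_{h(i)=b}\sigma_iv_i$ in bucket $b$. All hashes and signs are fully random and public.

For $v\ge0$, let $\mathrm{tail}_w(v)$ be the sum of all but its $w$ largest entries.

**Lemma 1.** *There is a procedure Peel with the following property. Let $v\ge0$ have at most $K_L$ coordinates. Given a Count-Min sketch of $v$ with each counter perturbed by at most $\beta$, Peel returns $u\ge0$. With probability at least $1-n^{-3}$ over the hashes,*
$$u\le v\qquad\text{and}\qquad\|v-u\|_\infty\le\mathrm{tail}_w(v)/w+36\beta.\tag{4}$$

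The proof is in Appendix A.

## 4. A Private Summary in Bounded Memory

Assume $\varepsilon\ge1/n$ and $1\le w\le2n$. Call a level $l\in[L]$ *coarse* if $K_l\le w$, and *fine* otherwise.

### 4.1 Initialization

For each fine level $l$, draw public sets $S_{l,0}\supseteq\dots\supseteq S_{l,L}$. The first contains all cubes of the level. Each later set keeps each cube of the previous set independently with probability $1/2$. Using independent hashes, allocate:

1. a Count-Min sketch of $x$;
2. all entries of $\Pi_lx$, for each coarse level;
3. a Count-Min sketch and a signed row of $(\Pi_lx)\mathbf 1_{S_{l,j}}$, for each fine level and each $j$.

This is $O(w\log^3n)$ counters.

### 4.2 Parsing the Data

Each element adds $\pm1$ to at most $\Delta=O(\log^3n)$ counters. At the end of the stream, add independent discrete Laplace noise of scale $2\Delta/\varepsilon$ to every counter.

Choose $\beta=\Lambda/\varepsilon$, with $1\le\Lambda=O(\log^4n)$, so that the noise variance is at most $\beta^2$ and all noise values lie in $[-\beta,\beta]$ with probability at least $1-n^{-2}$. Clamp the counters to $[-n-\beta,n+\beta]$, round to integers, and release them.

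### 4.3 Answering a Workload

The decoder takes $q=\max\{1,\lceil\log_2|\mathcal F|\rceil\}$. By linearity, it can subtract any known vector from a sketch.

**Step (1).** Apply Peel to the sketch of $x$, obtaining $u^*$. Put
$$\tau=\max\{n-\|u^*\|_1,\ w\beta\},\qquad J=\Big\lfloor\log_2\frac{\tau}{w\beta}\Big\rfloor\le L,\qquad K^*=\frac{\tau w}{\beta q}.$$

**Step (2).** At each level, form an estimate $\hat v^{\,l}$ of the residual $v^l=\Pi_l(x-u^*)$. At a coarse level, use the noisy counts minus $\Pi_lu^*$. At a fine level with $K_l>K^*$ or $q\ge w$, use $0$.

At the remaining levels, write $S_j=S_{l,j}$, set $v_0=v^l$, and define
$$u_j=\mathrm{Peel}(v_j),\quad y_j=v_j-u_j\quad(0\le j\le J),\qquad v_{j+1}=y_j\mathbf 1_{S_{j+1}}\quad(0\le j<J).$$
The decoder has a noisy sketch of $v_j$, because $v_j$ differs from $(\Pi_lx)\mathbf 1_{S_j}$ by a known vector. For the same reason it has a noisy signed row $(C_b)$ of $y_J$. It sets $\hat y(i)=\sigma_iC_{h(i)}$ for $i\in S_J$, and $\hat y(i)=0$ elsewhere. The estimate is
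$$\hat v^{\,l}=\sum_{j=0}^J2^ju_j+2^J\hat y.$$

**Step (3).** Answer $f$ with
$$f(z_\Omega)+\frac1n\sum_{l=1}^L\langle\nabla_lf,\ \Pi_lu^*+\hat v^{\,l}\rangle,$$
clipped to $[f(z_\Omega)-\frac12,f(z_\Omega)+\frac12]$.

### 4.4 Privacy, Utility and Performance

**Theorem 3.** *Fix $d\ge2$. The summary above is $\varepsilon$-differentially private and uses $O(w\log^4n)$ bits and $O(\log^3n)$ update time. For every stream and every $q\ge1$, with $T_w=\mathrm{tail}_w(\mathcal X)+w/\varepsilon$ and $q'=\min\{q,w\}$,*
$$\mathrm{err}_q(\mathcal X)\le C\log^5n\cdot\frac{T_w}{n}\left[w^{-1/d}\sqrt{\frac{q'}{w}}+\Big(\frac{q'}{\varepsilon T_ww}\Big)^{1/d}\right].$$

Neither the encoder nor the decoder needs to know the tail. The proof is in Section 8.

## 5. Limits of Private Summaries

Our lower bounds hold in any metric space. Suppose $\Omega$ contains $P$ points at pairwise distance at least $2\rho$, and call one of them $o$. Let $s=\lfloor1/\varepsilon\rfloor$ and let $m\ge1$ satisfy $sm\le n$. An *$m$-run stream* consists of $m$ runs, each repeating one of the $P$ points $s$ times, followed by $n-sm$ copies of $o$.

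**Theorem 4.** *Consider an $(\varepsilon,\delta)$-differentially private summary of size $M$, with $\delta\le1/(100n)$. Let $1\le q\le\min\{M,m\}$, let $\alpha$ be the largest value of $\mathrm{err}_q$ on $m$-run streams, and put $A=\rho sm/n$.*

*(i) If $P\ge2mg+1$, where $g=\lceil200\min\{M,m\}/q\rceil$, then $\alpha\ge A/8$.*

*(ii) If $m\ge8M$ and $P\ge16M+1$, then $\alpha\ge(A/64)\sqrt{q/M}$. This part does not use privacy.*

*(iii) If the summary is a generator and $P\ge12m+1$, then $\alpha\ge2A/5$.*

Part (i) is the main one. The number of locations that a private summary can resolve is limited by the product of its size and the number of runs.

## 6. Measuring Information

Information is measured in nats.

### 6.1 Contraction Under Privacy

**Lemma 2.** *Let $\theta_1,\dots,\theta_m$ be uniform in $\{\pm1\}^g$ and $J_1,\dots,J_m$ uniform in $[g]$, all independent. Put $Y_i=(J_i,\theta_{i,J_i})$. If $V$ is the output of a $(1,\delta')$-differentially private mechanism on $Y=(Y_1,\dots,Y_m)$, then*
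$$I(\theta;V)\le\frac{4e}{g}\min\{I(Y;V),\,m\}+2m\delta'.$$

*Proof.* Fix $i$ and put $W=(V,\theta_{<i})$. The other pairs $(\theta_{i'},Y_{i'})$ are independent of $(\theta_i,Y_i)$. Hence $\theta_i\to Y_i\to W$ is a Markov chain, and the channel from $Y_i$ to $W$ is $(1,\delta')$-private.

The variable $Y_i$ is uniform on $2g$ values. Write $\mathbb E_y$ for the average over them, and let $\psi(y)=2g\Pr[Y_i=y\mid W]$. As a function of $W$, this is the density of $P_{W\mid Y_i=y}$ with respect to $P_W$. Averaging the privacy inequality over the second input gives $P_{W\mid Y_i=y}(E)\le eP_W(E)+\delta'$. Taking $E=\{\psi(y)>e\}$ shows that $\mathbb E_W(\psi(y)-e)_+\le\delta'$.

Put $\bar\psi=\min\{\psi,e\}$ and $\eta=\mathbb E_y(\psi-\bar\psi)$. Then $0\le\eta\le1$ and $\mathbb E_W\eta\le\delta'$.

By the Markov property, the posterior density of $\theta_i$ with respect to the uniform law is
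$$\frac1g\sum_j\psi(j,\theta_{i,j})=1+\frac1g\sum_j\theta_{i,j}u_j,\qquad u_j=\frac{\psi(j,+1)-\psi(j,-1)}2.$$
Its $\chi^2$-divergence from the uniform law is $g^{-2}\|u\|_2^2$. Split $u=u'+u''$ according to $\psi=\bar\psi+(\psi-\bar\psi)$. Then $\|u'\|_2^2\le g\,\mathbb E_y(\bar\psi-1)^2$ and $\|u''\|_2\le\|u''\|_1\le g\eta$. Therefore
$$\chi^2\le\frac2g\,\mathbb E_y(\bar\psi-1)^2+2\eta.$$

Let $\ell(z)=z\ln z-z+1$. We have $\ell(1)=\ell'(1)=0$, and $\ell$ increases beyond $1$. On $(0,e]$ it satisfies $\ell''\ge1/e$ and $\ell\le1$. Thus
$$(\bar\psi-1)^2\le2e\,\ell(\bar\psi)\le2e\min\{\ell(\psi),1\}.$$
Relative entropy is at most $\chi^2$, and $\mathbb E_W\mathbb E_y\ell(\psi)=I(Y_i;W)$. We obtain
$$I(\theta_i;V,\theta_{<i})\le\frac{4e}g\min\{I(Y_i;V,\theta_{<i}),1\}+2\delta'.$$

Given $Y_{<i}$, the variable $\theta_{<i}$ is independent of $(Y_i,V)$. So $I(Y_i;V,\theta_{<i})\le I(Y_i;V,Y_{<i})$. By independence and the chain rule, $\sum_iI(\theta_i;V,\theta_{<i})=I(\theta;V)$ and $\sum_iI(Y_i;V,Y_{<i})=I(Y;V)$. Summing over $i$ proves the lemma. ∎

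### 6.2 From Information to Error

**Lemma 3.** *Let $\xi$ be uniform in $\{\pm1\}^p$, suppose $I(\xi;V)\le p/8$, and put $\bar\xi_i=\mathbb E[\xi_i\mid V]$. Then $\sum_i\mathbb E\bar\xi_i^2\le p/4$ and $\sum_i\mathbb E|\bar\xi_i|\le p/2$.*

*Proof.* Independence and Pinsker's inequality give $I(\xi;V)\ge\sum_iI(\xi_i;V)\ge\frac12\sum_i\mathbb E\bar\xi_i^2$. The second claim follows by Cauchy–Schwarz. ∎

For each of the $P$ separated points $z$, define the bump $\phi_z(y)=(\rho-\mathrm{dist}(y,z))_+$. Distinct bumps are positive on disjoint sets. Any combination of bumps with coefficients in $[-1,1]$ is 1-Lipschitz. Indeed, if $\phi_z(y)>0$ and $\phi_{z'}(y')>0$ with $z\ne z'$, the triangle inequality gives $\phi_z(y)+\phi_{z'}(y')\le\mathrm{dist}(y,y')$.

**Lemma 4.** *Let $f_1,\dots,f_q$ be such combinations, using disjoint sets of bumps. From answers to the workload $\{\sum_b\sigma_bf_b:\sigma\in\{\pm1\}^q\}$ with maximum error $\gamma$, one can compute $\tilde a\in\mathbb R^q$ with $\sum_b|\tilde a_b-\mu_{\mathcal X}(f_b)|\le2\gamma$.*

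*Proof.* Choose $\tilde a$ to minimize the largest difference between $\langle\sigma,\tilde a\rangle$ and the answer for $\sigma$. The true vector $a$ achieves at most $\gamma$. Hence $\|\tilde a-a\|_1=\max_\sigma\langle\sigma,\tilde a-a\rangle\le2\gamma$. ∎

## 7. Proof of Theorem 4

Write $V=(R,Z)$. As a function of the $m$ runs, $V$ is $(1,\delta')$-private, where
$$\delta'=es\delta\le\frac{es}{100n}\le\frac{e}{100m}.$$
Since $R$ is independent of the stream, $V$ carries at most $M$ nats about it. In each part we draw the stream and the workload independently of the summary's coins. The expected maximum error is then at most $\alpha$.

**Part (i).** Label $2mg$ points other than $o$ by triples $(i,j,\pm)$, with $i\in[m]$ and $j\in[g]$. Draw $\theta$ and $Y$ as in Lemma 2, and place run $i$ at the point $(i,Y_i)$. That lemma gives
$$I(\theta;V)\le\frac{4e}{200}\,q+\frac{2e}{100}\le\frac q8.$$

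Split $[m]$ into parts $I_1,\dots,I_q$, each of size at least $m/(2q)$. Draw independent uniform signs $\xi_1,\dots,\xi_q$, and put $F_i=\xi_b\theta_i$ for $i\in I_b$. Define
$$f_b=\sum_{i\in I_b}\sum_{j\in[g]}F_{i,j}\,(\phi_{i,j,+}-\phi_{i,j,-}).$$
On each run in $I_b$, this function equals $\rho\xi_b$. So $\mu_{\mathcal X}(f_b)=\rho s|I_b|\xi_b/n$.

The vector $F$ is independent of $\xi$. Also, $(\xi,F)$ and $(\xi,\theta)$ determine each other, and $\xi$ is independent of $(\theta,V)$. Hence
$$I(\xi;F,V)=I(\xi;V\mid F)\le I(\xi,F;V)=I(\theta;V)\le q/8.$$

The vector $\tilde a$ of Lemma 4 is a function of $(F,V)$. Put $\bar\xi_b=\mathbb E[\xi_b\mid F,V]$. Every real number has conditional expected distance at least $1-|\bar\xi_b|$ from $\xi_b$. By Lemmas 3 and 4,
$$2\alpha\ge\frac{\rho s}{n}\sum_b|I_b|\,(1-\mathbb E|\bar\xi_b|)\ge\frac{\rho s}n\cdot\frac m{2q}\cdot\frac q2=\frac A4.$$

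**Part (ii).** Put $p=8M$ and label $2p$ points other than $o$ by pairs $(i,\pm)$. Draw $\theta$ uniformly from $\{\pm1\}^p$. Place $\lfloor m/p\rfloor$ runs at each point $(i,\theta_i)$, and the remaining runs at $o$. Then $I(\theta;V)\le p/8$.

Split $[p]$ into parts $I_1,\dots,I_q$ of size at most $2p/q$. With independent uniform signs $\xi_i$, put $f_b=\sum_{i\in I_b}\xi_i(\phi_{i,+}-\phi_{i,-})$. Then $\mu_{\mathcal X}(f_b)=\lambda\sum_{i\in I_b}\xi_i\theta_i$, where $\lambda=\rho s\lfloor m/p\rfloor/n\ge A/(2p)$.

Draw $\theta'$ afresh from the conditional law of $\theta$ given $V$. Let $D_b$ count the disagreements between $\theta$ and $\theta'$ in $I_b$. By Lemma 3,
$$\sum_b\mathbb ED_b=\tfrac12\sum_i\big(1-\mathbb E\big[\mathbb E[\theta_i\mid V]^2\big]\big)\ge3p/8.$$
The triples $(\theta,V,\xi)$ and $(\theta',V,\xi)$ have the same law, so $\tilde a$ has expected $\ell_1$ error at most $2\alpha$ for both. Khintchine's inequality states that $\mathbb E|\sum_i\xi_iy_i|\ge\|y\|_2/\sqrt2$. Together with $\sqrt{D_b}\ge D_b\sqrt{q/(2p)}$, it gives
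$$4\alpha\ge\lambda\sum_b\mathbb E\Big|\sum_{i\in I_b}\xi_i(\theta_i-\theta_i')\Big|\ge\lambda\sum_b\mathbb E\sqrt{2D_b}\ge\lambda\sqrt{\frac qp}\cdot\frac{3p}8\ge\frac{3A}{16}\sqrt{\frac q{8M}}.$$
Since $3>\sqrt8$, the claim follows.

**Part (iii).** Label $12m$ points other than $o$ by $(i,j)\in[m]\times[12]$. Place run $i$ at $(i,J_i)$, with the $J_i$ independent and uniform. The queries $f=\sum_i\phi_{i,J_i}$ and $f'=\sum_{i,j}\phi_{i,j}$ both have true value $A$.

Since $0\le\nu(\phi_{i,j})\le\rho$, privacy gives
$$\mathbb E[\nu(\phi_{i,j})\mid J_i=j]\le e\,\mathbb E\,\nu(\phi_{i,j})+\delta'\rho.$$
Averaging over $j$ and summing over $i$ yields
$$A-\alpha\le\mathbb E\,\nu(f)\le\frac e{12}\,\mathbb E\,\nu(f')+m\delta'\rho\le\frac{A+\alpha}4+\frac A4.$$
Thus $\alpha\ge2A/5$. ∎

## 8. Proof of Theorem 3

For each value of the public randomness, the counters have $\ell_1$-sensitivity at most $2\Delta$. This gives privacy. Each counter takes $O(\log n)$ bits, which gives the memory bound.

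For utility we analyze an idealized decoder. It uses unclamped counters. Whenever a call to Peel violates (4), it replaces the output by $u=v$, which satisfies (4). There are $O(L^2)$ calls, each with hashes independent of its input. The real and idealized decoders therefore differ with probability $O(1/n)$. Because answers are clipped, this adds $O(1/n)$ to the error.

Condition on Step (1). By (4),
$$\|x-u^*\|_1\le2\,\mathrm{tail}_w(x)+36w\beta.$$
As $\mathrm{tail}_w(x)\le\mathrm{tail}_w(\mathcal X)$, we have
$$v^l\ge0,\qquad\|v^l\|_1\le\tau,\qquad w\beta\le\tau\le36\Lambda T_w.\tag{5}$$
We first bound the error at one level.

**Lemma 5.** *At a level that uses the recursion, every $\mathcal G\subseteq[-1,1]^{K_l}$ with $|\mathcal G|\le2^q$ satisfies*
$$\mathbb E\max_{g\in\mathcal G}|\langle g,\hat v^{\,l}-v^l\rangle|\le C\sqrt{q/w}\,\big(L\tau+\sqrt{\tau\beta K_l}\big).$$

*Proof.* Telescoping $v_j=u_j+y_j$ gives
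$$\hat v^{\,l}-v^l=\sum_{j<J}2^j(2v_{j+1}-y_j)+2^J(\hat y-y_J).\tag{6}$$
Let $\omega_j=\|v^l\mathbf 1_{S_j}\|_1$. By (4), we have $0\le y_j\le v_j\le v^l\mathbf 1_{S_j}$ and
$$\|y_j\|_2\le\sqrt{\omega_j(\omega_j/w+36\beta)}\le(\omega_j+18w\beta)/\sqrt w.\tag{7}$$
For $j\le J$, both $\mathbb E\,\omega_j$ and $w\beta$ are at most $2^{-j}\tau$.

*Subsampling error.* The vector $2v_{j+1}-y_j$ is $y_j$ multiplied coordinatewise by fresh uniform signs. By (2) and (7), each term of the sum in (6) contributes at most $38\tau\sqrt{q/w}$. There are at most $L$ terms.

*Error of the signed row.* Condition on $S=S_J$ and $y=y_J$. With $\zeta_b$ the noise in bucket $b$,
$$\langle g,\hat y-y\rangle=\sum_{i\in S}\sigma_ig_i\zeta_{h(i)}+\sum_{\substack{i\ne i'\in S\\h(i)=h(i')}}\sigma_i\sigma_{i'}g_iy_{i'}.$$
By (2), the first sum contributes at most $2\beta\sqrt{q|S|}$.

For the second, let $E$ be a uniformly random subset of $S$. The sum is four times the average over $E$ of its restriction to $i\in E$, $i'\notin E$. By Jensen's inequality, we may move that average outside the maximum. Fix $E$, $h$ and the signs outside $E$, and apply (2) to the signs in $E$. The coefficient of $\sigma_ig_i$ is
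$$\sum_{i'\notin E,\ h(i')=h(i)}\sigma_{i'}y_{i'},$$
and its second moment is at most $\|y\|_2^2/w$. The second sum therefore contributes at most $8\|y\|_2\sqrt{q|S|/w}$.

By (7), the two sums together contribute at most $C\sqrt{q|S_J|}\,(\omega_J/w+\beta)$. Conditioning on $i\in S_J$ for each coordinate $i$ gives
$$\mathbb E\big[\omega_J\sqrt{|S_J|}\big]\le2^{-J}\tau\sqrt{1+2^{-J}K_l}.$$
Also $\mathbb E\sqrt{|S_J|}\le\sqrt{2^{-J}K_l}$. Using $w\beta\le2^{-J}\tau\le2w\beta$, the last term of (6) contributes at most
$$C\sqrt q\,\frac\tau w\sqrt{1+\frac{2w\beta K_l}\tau}\le C\sqrt{q/w}\,\big(\tau+\sqrt{2\tau\beta K_l}\big).\qquad∎$$

We now sum over levels using (3). Level $l$ has weight $2^{-l}=K_l^{-1/d}$. Since $d\ge2$, the quantity $K_l^{1/2-1/d}$ is nondecreasing in $l$. Suppose first that $q<w$, so that $K^*>w$.

- **Coarse levels.** The noise is symmetric, so (2) bounds the contribution of each by $2^{-l}\cdot2\beta\sqrt{qK_l}\le2\tau w^{-1/d}\sqrt{q/w}$.
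- **Levels with $w<K_l\le K^*$.** By Lemma 5 and the identity $\sqrt{q\tau\beta K^*/w}=\tau$, they contribute at most $CL\tau[w^{-1/d}\sqrt{q/w}+(K^*)^{-1/d}]$ in total.
- **Levels with $K_l>K^*$.** They contribute at most $\sum2^{-l}\tau\le2\tau(K^*)^{-1/d}$.

Hence $n$ times the error is at most
$$CL\tau\left[w^{-1/d}\sqrt{\frac qw}+\Big(\frac{q\beta}{\tau w}\Big)^{1/d}\right]+C.$$
This increases with $\tau$, so (5) and $\beta=\Lambda/\varepsilon$ give the stated bound. The additive constant is absorbed because $T_w(\varepsilon T_ww)^{-1/d}\ge T_w^{1-2/d}\ge1$.

If $q\ge w$, bound each level by the $\ell_1$ norm of its error. A coarse level contributes at most $K_l^{1-1/d}\beta\le\tau w^{-1/d}$. The fine levels contribute at most $2\tau w^{-1/d}$ together. This gives the bound with $q'=w$. Finally, the stated bound is nondecreasing in $q$, so it also covers smaller workloads. ∎

## 9. Proofs of Theorems 1 and 2 and Corollary 1

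A regular grid gives $P\ge2$ points of $[0,1]^d$ at pairwise distance at least $P^{-1/d}$. So Theorem 4 applies with $\rho=P^{-1/d}/2$.

**Theorem 1(a).** Take $m=\lfloor N/2\rfloor$. Since $2\le N\le2\varepsilon n$, we have $m\ge N/4$ and $T/8\le sm\le n$. Deleting $o$ and the points of up to $k-1$ runs shows that every $m$-run stream satisfies
$$\mathrm{tail}_k(\mathcal X)\le s(m-k+1)_+\le s\varepsilon t/2\le t.$$

Apply Theorem 4(i) with $\min\{q,M,m\}\ge\bar q/4$ in place of $q$. Then $g\le804B/\bar q$ and $P=2mg+1\le1206\,NB/\bar q$. This gives the second term of $\Phi$.

If $m\ge8M$, then $B=M$, and Theorem 4(ii) with $\bar q$ in place of $q$ gives the first term. Otherwise $B\ge N/32$, and the first term is dominated by the second:
$$B^{-1/d}\sqrt{\bar q/B}\le(\bar q/B^2)^{1/d}\le\big(32\,\bar q/(NB)\big)^{1/d}.\qquad∎$$

**Theorem 1(b).** Apply Theorem 3 with $w=\min\{\lfloor M/(C\log^4n)\rfloor,\lfloor N\rfloor\}$. Then $k\le w\le B$, $T_w\le2T$ and $B/w=O(\log^4n)$. The bound of Theorem 3 increases with $T_w$ and with $q'\le\bar q$. Replacing the remaining occurrences of $w$ by $B$ costs a factor of at most $B/w$. ∎

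**Theorem 2.** For the lower bound, take $k=2$ and $t=n$. Theorem 1(a) gives the first term. Theorem 4(iii), with the same $m$ and with $q=1$, gives the second. The upper bound is Lemma 6 in Appendix B, with $w=\lfloor M/(C\log^3n)\rfloor$. ∎

**Corollary 1.** Give $[U]$ the discrete metric, and take $\rho=1/2$, $s=1$, $m=n$ and $q=1$. If $M\le(U-1)/(400n)$, then $2mg+1\le U$. The proof of Theorem 4(i) uses only workloads $\{f,-f\}$ with $|f|\le1/2$. An answer to the single query $f+1/2$ answers both. Its worst-case expected error is therefore at least $A/8=1/16$. ∎

## 10. Conclusion

For fixed $d\ge2$, the Wasserstein bound of Holland et al. cannot be improved by more than logarithmic factors. Polynomial improvements are possible for workloads that do not depend on the release, and Theorems 1 and 2 give their extent. For general summaries, the limit includes a term governed by the product of the release size and the effective number of records. We leave open the logarithmic factors, and whether the generator of Theorem 2 can be made tail-sensitive and purely private.

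## Appendix A. Proof of Lemma 1

Write $t_0=\mathrm{tail}_w(v)$, and fix a coordinate $i$ and a row. The probability that $i$ shares its bucket with another of the $w$ largest coordinates is at most $1/16$. By Markov's inequality, the remaining coordinates add more than $t_0/(4w)$ to that bucket with probability at most $1/4$.

Let $\bar v_i$ be the smallest of the $\kappa$ noisy counters containing $i$. With probability at least $1-K_L2^{-\kappa}\ge1-n^{-3}$, every $i$ satisfies
$$v_i-\beta\le\bar v_i\le v_i+t_0/(4w)+\beta.$$

Let $\hat t$ be the sum of the first row minus the sum of the $w$ largest values $\bar v_i$. The first sum is within $16w\beta$ of $\|v\|_1$. The second lies between $\|v\|_1-t_0-w\beta$ and $\|v\|_1-\frac34t_0+w\beta$. Hence
$$\tfrac34t_0-17w\beta\le\hat t\le t_0+17w\beta.$$

Peel sets $\eta=\hat t/w+18\beta$ and returns $u_i=(\bar v_i-\eta)_+$. Since $\eta\ge t_0/(4w)+\beta$, we have $u\le v$. Also $v_i-u_i\le\eta+\beta\le t_0/w+36\beta$. ∎

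## Appendix B. A Generator in Bounded Memory

**Lemma 6.** *Fix $d\ge2$ and let $1\le w\le\varepsilon n$. There is a one-pass $(\varepsilon,n^{-2})$-differentially private generator using $O(w\log^3n)$ bits such that, for every stream and every $q\ge1$,*
$$\mathrm{err}_q(\mathcal X)=O\big(w^{-1/d}\sqrt{q/w}+(\varepsilon n)^{-1/d}\log^3n\big).$$

*Proof.* We define a large private measure, compress it by sampling, and then draw the samples without storing the measure.

**The large measure.** Let $n_Q$ be the count of cube $Q$, for levels $0$ to $L$. Let $\zeta_Q$ be independent discrete Laplace noise of scale $2(L+1)/\varepsilon$. The noisy counts $n_Q+\zeta_Q$ are $\varepsilon$-differentially private.

Choose an integer $\beta'=O(\varepsilon^{-1}\log^2n)$ such that all $|\zeta_Q|\le\beta'$ with probability at least $1-n^{-3}$. Call this the good event. If $n\le4\beta'$, the claimed error is $\Omega(1)$ and a fixed output suffices. So assume $n>4\beta'$.

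For $Q$ at level $l$, put
$$\lambda_Q=(2l+1)\beta'-\zeta_Q,\qquad A_Q=(n_Q-\lambda_Q)_+,\qquad H=(2L+2)\beta'.$$
On the good event, the thresholds $\lambda_Q$ lie in $[0,H]$ and do not decrease from parent to child.

Call position $i$ *active in $Q$* if $X_i\in Q$ and more than $\lambda_Q$ of the elements $X_i,\dots,X_n$ lie in $Q$. Exactly $A_Q$ positions are active in $Q$, and each of them is active in the parent of $Q$. For $i$ active in $\Omega$, let $Y_i$ be the center of the smallest cube in which it is active. Put $G=\sum_i\delta_{Y_i}$.

The mass of $G$ at $z_Q$ is $A_Q$ minus the sum of $A_{Q'}$ over the children $Q'$ of $Q$. Thus $G$ is a function of the noisy counts. Its total mass is $A_\Omega\ge n-2\beta'\ge n/2$.

At level $l$, at most $\min\{n,K_lH\}$ positions are inactive. A position that is first inactive at level $l\ge1$ moves by at most $2^{-l}$. Splitting the following sum at $K_l=n/H$ gives two geometric series:
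$$\sum_i\|X_i-Y_i\|_\infty\le1+\sum_{l=1}^L2^{-l}\min\{n,K_lH\}=O\big(n(H/n)^{1/d}\big).$$
Dropping the positions inactive in $\Omega$ costs at most $2\beta'/n$. Hence $W_1(\mu_{\mathcal X},G/A_\Omega)=O((\varepsilon n)^{-1/d}\log^3n)$.

**Compression.** Let $l_0$ be the deepest level with $K_{l_0}\le w$, so that $2^{-l_0}\le2w^{-1/d}$. For $Q$ at this level, let $G_Q$ be the part of $G$ coming from positions active in $Q$.

- If $A_Q<H$, replace $G_Q$ by mass $A_Q$ at $z_Q$.
- Otherwise, replace $G_Q$ by $r_Q=\lceil wA_Q/n\rceil$ independent samples from $G_Q/A_Q$, each of weight $A_Q/r_Q$.

Keep the rest of $G$, which lies at the centers of cubes above level $l_0$, and divide by $A_\Omega$. The result is a probability measure with $O(w)$ atoms, described by $O(w\log n)$ bits.

The first kind of replacement costs $O(Hw^{1-1/d}/n)$, which is $O((\varepsilon n)^{-1/d}\log^3n)$. For a fixed query, the second kind adds a sum of at most $2w$ independent centered terms, each of size $O(w^{-1-1/d})$. By the remark after (2), its expected maximum over the workload is $O(w^{-1/d}\sqrt{q/w})$.

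This ideal output is a randomized function of the noisy counts. (If they define a negative mass or zero total mass, output a fixed measure.) It is therefore $\varepsilon$-differentially private.

**One-pass implementation.** Put $\kappa'=\lceil32\ln n\rceil$. Store the exact counts at levels up to $l_0$. Keep $w\kappa'$ independent reservoir samples from the whole stream, and $\kappa'$ independent reservoir samples from each cube at level $l_0$.

For each sampled position $i$, store its cube at level $L$. For each of the $L+1$ cubes containing $X_i$, also count the elements from position $i$ onward that fall in it. All of this takes $O(w\log^3n)$ bits.

At the end, draw $\zeta_Q$ once for each cube that occurs in memory. This determines where each sample is active, and its point $Y_i$. Consider $Q$ at level $l_0$ with $A_Q\ge H$.

- If $r_Q=1$, use the first of the cube's own samples that is active in $Q$. Each is active with probability $A_Q/n_Q\ge1/2$.
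- If $r_Q\ge2$, use the first $r_Q$ global samples that are active in $Q$. Their number is binomial with mean $\kappa'wA_Q/n\ge\kappa'r_Q/2$.

In either case, too few samples are available with probability at most $e^{-\kappa'/8}\le n^{-4}$, using a Chernoff bound in the second case. If this happens for some cube, or a drawn noise value exceeds $\beta'$ in absolute value, output a fixed measure.

Condition on noise in the good event, and on the level-$l_0$ cube, if any, in which each sample is active. When enough samples are available, the selected ones are independent and uniform among the active positions of their cubes. They therefore have exactly the ideal law.

On every stream, the real output is thus within total variation distance $2n^{-3}$ of the ideal output. It is $(\varepsilon,\delta)$-private with $\delta=2(1+e)n^{-3}\le n^{-2}$, and the failure events add $O(n^{-3})$ to the error. ∎
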